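# A Short Convergence Proof for an Accelerated Method over the Fixed Point Set of a Nonexpansive Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract** Iiduka's accelerated algorithm minimizes a strongly convex function with a Lipschitz continuous gradient over the nonempty fixed point set of a nonexpansive mapping on a Hilbert space. The fixed point set is assumed to lie in a bounded, closed convex set onto which the iterates are projected. The algorithm is known to converge strongly when the step sizes are diminishing, nonsummable, and of bounded variation, and the correction terms in its two search directions are suitably small. This paper gives a short, self-contained proof of that theorem. Two substitutions into one elementary inequality show that the iterates form a Cauchy sequence and identify its limit. The proof uses no weak convergence, demiclosedness, contraction estimate, or variational inequality, and it does not need to know in advance that a solution exists. It also removes the upper bound on the step-size parameter in the original theorem.

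**Keywords** convex optimization · fixed point set · nonexpansive mapping · hybrid steepest descent method · three-term conjugate gradient method · strong convergence

**Mathematics Subject Classification** 47H09 · 65K05 · 90C25

## 1 Introduction

Let $H$ be a real Hilbert space, let $f\colon H\to\mathbb{R}$ be strongly convex with a Lipschitz continuous gradient, and let $N\colon H\to H$ be nonexpansive with $\mathrm{Fix}(N):=\{x\in H\colon N(x)=x\}\neq\emptyset$. We consider the problem

$$\text{minimize } f(x) \text{ subject to } x\in\mathrm{Fix}(N). \tag{1}$$

The basic algorithm for Problem (1) is Yamada's *hybrid steepest descent method* (HSDM) [17],

$$x_{n+1}:=N\left(x_n-\mu\alpha_n\nabla f(x_n)\right), \tag{2}$$

which extends Halpern's iteration [7]. References [11] and [8] replaced $-\nabla f(x_n)$ with two-term and three-term conjugate gradient-like directions. Iiduka [9] added a second three-term direction to speed up the approach to $\mathrm{Fix}(N)$, together with projections onto a bounded, closed convex set $K\supset\mathrm{Fix}(N)$. The main result of that paper [9, Theorem 3.1] is the strong convergence of this algorithm under the conditions recalled in Subsection 3.1.

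The proof in [9] follows the standard scheme for Halpern-type methods and HSDM [14,16,17]. In the present setting, the scheme has five parts:

- (a) Show that a solution $x^\star$ exists and satisfies a variational inequality.
- (b) Show that $I-t\nabla f$ is a contraction for small $t>0$.
- (c) Derive a recursion giving $\|x_{n+1}-x_n\|\to0$.
- (d) Extract a weakly convergent subsequence and use Opial's condition or demiclosedness to obtain $\limsup_n\langle x^\star-x_n,\nabla f(x^\star)\rangle\le0$.
- (e) Derive another recursion giving $\|x_n-x^\star\|\to0$.

This paper proves the full theorem of [9] without (a), (b), and (d), and obtains both recursions from a single inequality. The idea is to measure the distance from $x_n$ to a subsequence of the iterates themselves, chosen so that $f$ tends to $\ell:=\liminf_n f(x_n)$ along it. The term that requires (d) is then replaced by $\ell-f(x_n)$, whose limit superior is zero *by the definition of* $\ell$. It follows that $(x_n)_{n\in\mathbb{N}}$ is a Cauchy sequence.

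Several ingredients come from earlier work. The way bounded variation of the step sizes yields (c) goes back to Wittmann [14], and our scalar lemma is taken from Xu [15]. The function $x\mapsto\limsup_k\|x-p_k\|$ comes from the theory of asymptotic centers [4]. Minimizing over approximate fixed points to avoid weak compactness is the idea of Goebel's proof of the Browder–Kirk theorem [6]. Estimates in terms of function values are customary for subgradient methods. In particular, [10, Theorem 3.2] also selects a subsequence attaining $\ell$, but then passes to a weak cluster point. We have not seen that subsequence used to prove the Cauchy property directly.

Section 2 collects the preliminaries. Section 3 states the algorithm and the theorem, compares the available proofs, and gives the new one. Section 4 concludes the paper.

## 2 Mathematical Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H$, $I$ for the identity mapping, and $\mathbb{N}:=\{0,1,2,\ldots\}$.

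### 2.1 Convexity and nonexpansivity

A function $f\colon H\to\mathbb{R}$ is *$c$-strongly convex* ($c>0$) if, for all $x,y\in H$ and $\lambda\in[0,1]$,

$$f(x+\lambda(y-x))-f(x)\le\lambda\left(f(y)-f(x)\right)-\frac{c}{2}\lambda(1-\lambda)\|x-y\|^2.$$

If $f$ is also Fréchet differentiable, dividing by $\lambda$ and letting $\lambda\downarrow0$ gives

$$\langle\nabla f(x),y-x\rangle\le f(y)-f(x)-\frac{c}{2}\|x-y\|^2\quad(x,y\in H). \tag{3}$$

A mapping is *nonexpansive* if it is $1$-Lipschitz continuous. The metric projection $P_K$ onto a nonempty, closed convex set $K$ is firmly nonexpansive [3, Proposition 4.8]. In particular, it is nonexpansive and

$$\|P_K(q)-p\|^2+\|q-P_K(q)\|^2\le\|q-p\|^2\quad(q\in H,\ p\in K). \tag{4}$$

### 2.2 A lemma on real sequences

The next lemma is well known [15]. We include a proof for completeness.

**Lemma 2.1** *Let $(a_n)$, $(\theta_n)$, and $(\sigma_n)$ be nonnegative sequences and let $(b_n)$ be a real sequence, with $\theta_n\to0$, $\sum_n\theta_n=\infty$, $\sum_n\sigma_n<\infty$, and $\limsup_n b_n\le0$. If*

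$$a_{n+1}\le(1-\theta_n)a_n+\theta_nb_n+\sigma_n$$

*for all large $n$, then $a_n\to0$.*

*Proof* Fix $\varepsilon>0$, and put $R_n:=\sum_{k\ge n}\sigma_k$ and $h_n:=\max\{a_n+R_n-\varepsilon,0\}$. For large $n$ we have $\theta_n\le1$ and $b_n+R_n\le\varepsilon$, so

$$a_{n+1}+R_{n+1}-\varepsilon\le(1-\theta_n)(a_n+R_n-\varepsilon)+\theta_n(b_n+R_n-\varepsilon)\le e^{-\theta_n}h_n.$$

Thus $h_{n+1}\le e^{-\theta_n}h_n$, which gives $h_n\to0$ and $\limsup_n a_n\le\varepsilon$. □

## 3 Optimization over the Fixed Point Set

We work in the setting of [9].

**Problem 3.1** *Minimize $f$ over $\mathrm{Fix}(N)$, where*

- (A1) *$N\colon H\to H$ is nonexpansive and has a fixed point;*
- (A2) *$\mathrm{Fix}(N)$ is contained in a given bounded, closed convex set $K\subset H$;*
- (A3) *$f\colon H\to\mathbb{R}$ is Fréchet differentiable and $c$-strongly convex, with an $L$-Lipschitz continuous gradient.*

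### 3.1 The acceleration method and its convergence theorem

**Algorithm 3.1** ([9, Algorithm 3.1])

*Step 0.* Fix $\mu>0$, $\gamma\in(0,1]$, and sequences $(\alpha_n)$, $(\beta_n^{(i)})$, $(\delta_n^{(i)})$ in $(0,1]$ $(i=1,2)$. Pick $x_0,d_0^f,d_0^N\in H$ and set $n:=0$.

*Step 1.* Pick $w_n\in H$ and set

$$y_n:=P_K\left(x_n+\mu\alpha_nd_n^f\right),\qquad d_{n+1}^N:=N(y_n)-y_n+\beta_n^{(1)}d_n^N+\beta_n^{(2)}w_n.$$

*Step 2.* Pick $z_n\in H$ and set

$$x_{n+1}:=P_K\left(y_n+\gamma d_{n+1}^N\right),\qquad d_{n+1}^f:=-\nabla f(x_{n+1})+\delta_n^{(1)}d_n^f-\delta_n^{(2)}z_n.$$

Increase $n$ by one and return to Step 1.

Reference [9] prescribes particular values of $d_0^f$ and $d_0^N$. They play no role below.

**Theorem 3.1** *Assume (A1)–(A3). Let $(w_n)$ and $(z_n)$ be bounded, and suppose that, for $i=1,2$,*

$$\text{(i) }\alpha_n\to0,\qquad\text{(ii) }\sum_{n=0}^\infty\alpha_n=\infty,\qquad\text{(iii) }\sum_{n=0}^\infty|\alpha_{n+1}-\alpha_n|<\infty,$$

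$$\text{(iv) }\beta_n^{(i)}/\alpha_n\to0,\qquad\text{(v) }\delta_n^{(i)}\to0.$$

*Then Problem 3.1 has exactly one solution, and for every $\mu>0$ the sequence $(x_n)_{n\in\mathbb{N}}$ in Algorithm 3.1 converges strongly to it.*

Theorem 3.1 in [9] is the special case where $\mu<2c/L^2$ and $\beta_n^{(i)}\le\alpha_n^2$.

We now compare the possible proofs. The one in [9] carries the four correction terms through both recursions, and it uses a result from [2] on compositions of mappings in addition to (a)–(e). The shortest route we know through the existing literature is to treat Algorithm 3.1 as a perturbation of Iteration (2), as Lemma 3.1 below does, and then invoke the convergence of HSDM [17]. That convergence can in turn be reduced to Wittmann's theorem [1]. These citations contain the main difficulty, and writing out their proofs brings back (a)–(e).

Weak compactness has been eliminated before, by proof mining, for Wittmann's theorem [5,12] and for HSDM [13]. Those arguments aim at quantitative information. They retain the standard scheme and replace its nonconstructive parts with constructions of approximate projections.

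The proof below needs only Section 2 and the completeness of $H$. What takes the place of (a), (b), and (d) is the choice of a convergent subsequence of real numbers and one use of the triangle inequality.

### 3.2 Proof of Theorem 3.1

The hypotheses of Theorem 3.1 are in force throughout this subsection. Put

$$\lambda_n:=\mu\alpha_n,\qquad D:=\operatorname{diam}K,\qquad M:=\sup_{x\in K}\|\nabla f(x)\|<\infty.$$

By Inequality (3), $|f(x)-f(y)|\le MD$ for $x,y\in K$. Define

$$\hat N:=(1-\gamma)I+\gamma N,\qquad T:=P_K\hat NP_K,\qquad S_t(x):=T\left(x-t\nabla f(x)\right)\quad(t\ge0).$$

The mappings $\hat N$ and $T$ are nonexpansive, $S_0=T$, and every $S_t$ takes its values in $K$. Note that $x_{n+1},y_n\in K$ for all $n\in\mathbb{N}$.

The first lemma shows that Algorithm 3.1 is Iteration (2) for $T$, up to a negligible error.

**Lemma 3.1** *The following hold:*

(i) $\mathrm{Fix}(T)=\mathrm{Fix}(N)$;

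(ii) $e_n:=\|x_{n+1}-S_{\lambda_n}(x_n)\|=o(\lambda_n)$.

*Proof* (i) Since $\mathrm{Fix}(N)\subset K$, we have $\mathrm{Fix}(N)\subset\mathrm{Fix}(T)$. Conversely, let $x=T(x)$. Then $x\in K$, so $x=P_K(q)$ with $q:=\hat N(x)$. For $p\in\mathrm{Fix}(N)$, Inequality (4) gives

$$\|x-p\|^2+\|q-x\|^2\le\|q-p\|^2\le\|x-p\|^2.$$

Hence $0=q-x=\gamma(N(x)-x)$.

(ii) The Lipschitz continuous mappings $\nabla f$ and $N-I$ are bounded on $K$, the sequences $(w_n)$ and $(z_n)$ are bounded, and $\beta_n^{(1)},\delta_n^{(1)}\to0$. So there is a constant $B$ such that both $(d_n^f)$ and $(d_n^N)$ satisfy $\|d_{n+1}\|\le\|d_n\|/2+B$ for large $n$. Both sequences are therefore bounded, and Conditions (iv) and (v) give

$$r_n:=\beta_n^{(1)}d_n^N+\beta_n^{(2)}w_n=o(\lambda_n),\qquad d_n^f+\nabla f(x_n)\to0.$$

Now $x_{n+1}=P_K(\hat N(y_n)+\gamma r_n)$ and $P_K(\hat N(y_n))=T(x_n+\lambda_nd_n^f)$. By nonexpansivity,

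$$e_n\le\gamma\|r_n\|+\lambda_n\|d_n^f+\nabla f(x_n)\|=o(\lambda_n).\qquad\square$$

The second lemma is the inequality on which the proof rests.

**Lemma 3.2** *For all $x,y,u,v\in K$ and $s,t\ge0$,*

$$\begin{aligned}\|u-v\|^2\le{}&(1-c(s+t))\|x-y\|^2+2(s-t)\left(f(y)-f(x)\right)\\&+M^2(s+t)^2+2D\left(\|u-S_s(x)\|+\|v-S_t(y)\|\right).\end{aligned} \tag{5}$$

*Proof* Since $T$ is nonexpansive,

$$\begin{aligned}\|S_s(x)-S_t(y)\|^2&\le\|x-y-s\nabla f(x)+t\nabla f(y)\|^2\\&\le\|x-y\|^2+2s\langle\nabla f(x),y-x\rangle+2t\langle\nabla f(y),x-y\rangle+M^2(s+t)^2.\end{aligned}$$

Applying Inequality (3) to both inner products gives (5) in the case $u=S_s(x)$, $v=S_t(y)$. The general case follows because $\|u-v\|$ and $\|S_s(x)-S_t(y)\|$ are both at most $D$ and differ by at most $\|u-S_s(x)\|+\|v-S_t(y)\|$. □

We apply Inequality (5) twice. Let $\ell:=\liminf_n f(x_n)$, which is finite because $f$ is bounded on $K$.

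**Lemma 3.3** *The following hold:*

(i) $\|x_n-T(x_n)\|\to0$.

(ii) *If $(p_k)\subset K$ satisfies $\|p_k-T(p_k)\|\to0$ and $\limsup_k f(p_k)\le\ell$, then*

$$\rho_n:=\limsup_{k\to\infty}\|x_n-p_k\|\to0\quad(n\to\infty).$$

*Proof* (i) For $n\ge1$, take $(x,u,s)=(x_n,x_{n+1},\lambda_n)$ and $(y,v,t)=(x_{n+1},x_{n+2},\lambda_{n+1})$ in (5). With $a_n:=\|x_{n+1}-x_n\|^2$ and $\theta_n:=c(\lambda_n+\lambda_{n+1})$, Lemma 3.1(ii) yields

$$a_{n+1}\le(1-\theta_n)a_n+o(\theta_n)+2MD|\lambda_{n+1}-\lambda_n|.$$

By Conditions (i)–(iii) and Lemma 2.1, $a_n\to0$. Therefore,

$$\|x_n-T(x_n)\|\le\|x_n-x_{n+1}\|+e_n+M\lambda_n\to0.$$

(ii) Fix $n\ge1$ with $c\lambda_n\le1$, and take $(x,u,s)=(x_n,x_{n+1},\lambda_n)$ and $(y,v,t)=(p_k,p_k,0)$ in (5). Passing to the limit superior as $k\to\infty$ removes the term $\|p_k-T(p_k)\|$ and leaves

$$\rho_{n+1}^2\le(1-c\lambda_n)\rho_n^2+2\lambda_n\left(\ell-f(x_n)\right)+M^2\lambda_n^2+2De_n.$$

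The last two terms are $o(\lambda_n)$, and $\limsup_n(\ell-f(x_n))=0$ by the definition of $\ell$. Lemma 2.1 with $\theta_n:=c\lambda_n$ and $\sigma_n:=0$ gives $\rho_n\to0$. □

*Proof of Theorem 3.1* Choose a subsequence $(p_k)$ of $(x_n)_{n\ge1}$ with $f(p_k)\to\ell$. By Lemma 3.3(i), it satisfies the hypotheses of Lemma 3.3(ii). Letting $k\to\infty$ in $\|x_n-x_m\|\le\|x_n-p_k\|+\|x_m-p_k\|$, we obtain

$$\|x_n-x_m\|\le\rho_n+\rho_m\to0\quad(n,m\to\infty).$$

Hence $(x_n)$ converges strongly to some $x^\star$. By continuity, $f(x^\star)=\ell$ and $T(x^\star)=x^\star$, so $x^\star\in\mathrm{Fix}(N)$ by Lemma 3.1(i).

Now let $p\in\mathrm{Fix}(N)$ satisfy $f(p)\le f(x^\star)$. Lemma 3.3(ii), applied to the constant sequence $p_k:=p$, gives $x_n\to p$, and so $p=x^\star$. Thus $x^\star$ is the unique minimizer of $f$ over $\mathrm{Fix}(N)$. □

**Remark 3.1** The Lipschitz continuity of $\nabla f$ was used only to ensure $M<\infty$. Theorem 3.1 therefore remains true if it is replaced in (A3) by the boundedness of $\nabla f$ on $K$.

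## 4 Conclusion and Future Work

We proved the strong convergence theorem of [9] from one inequality and one lemma on real sequences, for every $\mu>0$ and with $\beta_n^{(i)}=o(\alpha_n)$ in place of $\beta_n^{(i)}\le\alpha_n^2$. The existence and uniqueness of the solution came out of the same argument.

The proof uses the boundedness of $K$, as assumed in [9], and gives no convergence rate. It also uses the values of $f$, so it does not cover the variational inequalities for general strongly monotone operators treated in [16,17]. It would be interesting to find an equally short Cauchy argument for operators that are not gradients.
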